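# When Is Preference Optimization with Conditional Flow Matching Ratios Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment methods for flow models use a difference of conditional flow matching (CFM) losses in place of a log-likelihood ratio, although the two are known to disagree. We prove that this *CFM ratio* is exact for a different purpose. Consider maximizing the reward of a deterministic sampler minus its squared velocity deviation from an arbitrary smooth reference. At the optimum, reward equals a scaled CFM ratio plus a value function. We therefore study direct preference optimization (DPO) in which both samples of a pair are scored from one shared noisy state. Its minimizers always generate the optimal sampler if and only if the shared noise level has full support. Our main theorem bounds the optimality gap of a trained sampler by the square root of its fitting residual, although training evaluates the model only on straight segments. Under coverage and realizability, this gives an $\tilde O(n^{-1/2})$ guarantee from $n$ offline preferences. **A deterministic flow can thus be aligned exactly without likelihoods, rollouts, reward gradients or a value network.**

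**Table 1.** Guarantees for preference fitting with CFM ratios. ✓ marks a guarantee and ✗ a counterexample (Theorem 5.3).

| Stage | Noise averaged out | Shared state, an interval of levels omitted | Shared state, all levels |
|---|---|---|---|
| During optimization | ✗ Zero residual allows any gap | ✗ Zero residual allows any gap | ✓ The residual bounds the gap (Thm. 5.1) |
| After optimization | ✗ Output law not identified | ✗ Output law not identified | ✓ The sampler is optimal (Thm. 5.3) |
| On-policy step | ✗ Reward can fall | ✗ Reward can fall | ✓ Reward rises, up to the residual (Prop. 6.1) |

## 1 Introduction

DPO rests on one identity: at the optimum of KL-regularized reward maximization, reward is a scaled log-likelihood ratio plus a constant [3]. Likelihoods of flow matching models [2] are expensive, so their post-training methods substitute differences of CFM losses [4–6]. Han, Sun and Lin [1] computed the error of this substitution. They showed that it can persist after optimization, and they observed high reward alongside log-ratio errors above $10^3$. This suggests asking what the substitute computes in its own right:

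> *Is there an alignment problem for the deterministic sampler that CFM ratios solve exactly, and does a small training loss imply a nearly optimal sampler?*

The obstacle is that training and sampling use different paths. CFM losses are evaluated on straight segments, while the sampler follows curved ODE trajectories. The two path laws are typically mutually singular, so the change-of-measure arguments used for language models and stochastic samplers do not apply.

We answer both parts positively for the velocity-regularized objective of [8–10]. Write $\Delta_v(x,y,s)$ for the CFM ratio along the segment from a clean point $x$ to a state $y$ at noise level $s$. The optimal field $v^\star$ satisfies

$$R(x)=\beta\,\Delta_{v^\star}(x,y,s)+V(y,s).$$

The value $V$ cancels between two samples scored from the same $(y,s)$, as the partition function does in DPO. The resulting loss differs from current practice in two ways: the pair shares a noisy state, and the time integral stays inside the logistic function.

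We make three contributions.

- **An exact criterion.** We determine which distributions of the shared noise level identify the optimal sampler. The result holds at every regularization strength, including when the optimal field is discontinuous.
- **A stability theorem.** We represent any sufficiently regular, covered flow as an explicit signed mixture of straight segments. This turns the training residual into a bound on the optimality gap.
- **Statistical and algorithmic consequences.** We obtain a finite-sample bound that needs coverage of the optimal flow only, a convex formulation, and an on-policy improvement bound.

## 2 Related Work

**CFM differences as likelihood ratios.** Diffusion-DPO [4], Flow-DPO [5] and FPO [6] motivate their losses through variational bounds. GenRM-Flow [7] reads a reward off a CFM difference and presents this as an approximation. The closest analysis is [1], which asks when the difference equals a log-ratio. We show what it identifies when it does not.

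**Deterministic control of flows.** VGG-Flow [8] optimizes our objective with rollouts, reward gradients and a value-gradient network. Guo et al. [9] use adjoint equations, and Mammadov et al. [10] use flow maps. We know of no earlier finite-sample guarantee for this problem from offline preferences.

**Path-independent losses.** Theorem 4.3 is a form of Hilbert's invariant integral, and its regularity arguments are standard in control theory [12]. Optimal Flow Matching [11] exploits the analogous path independence for quadratic optimal transport. Telescoping advantages also underlie path consistency learning [13], contrastive preference learning [14] and off-policy losses for stochastic samplers [15, 16]. In those methods the sampler is controlled through the trajectories that the training data cover. Signed combinations of interpolation paths appear in [20] for a different purpose. Our new ingredients are the criterion in Theorem 5.3 and the representation behind Theorem 5.1. Given that representation, Theorem 5.4 adapts the pessimism argument of [17].

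## 3 Preliminaries

We suppress the prompt and fix a reference field $v_{\rm ref}$, a reward $R$, a time weight $w$ and $\beta>0$. A *field* is a Borel map $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ with $v-v_{\rm ref}$ bounded.

### 3.1 Gaussian Paths and CFM Ratios

Let $X,X'\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent. Put $X_s=(1-s)X+sZ$. Its density is $\mu_s$, and $m(y,s)=\mathbb E[Z-X\mid X_s=y]$ is the CFM optimum for $\mu$. For $s\in(0,1]$ and $u=(y-x)/s$, define

$$\mathcal J(v;x,y,s)=\int_0^s w(t)\,|v(x+tu,t)-u|^2\,dt,\qquad \Delta_v(x,y,s)=\mathcal J(v_{\rm ref};x,y,s)-\mathcal J(v;x,y,s).$$

The usual CFM loss is $\mathcal L_{\rm CFM}(v)=\mathbb E\,\mathcal J(v;X,Z,1)$. The *noise-averaged ratio* $\mathbb E\,\Delta_v(x,Z,1)$ is the quantity studied in [1], without time truncation.

### 3.2 Regularized Reward and Preference Losses

A *sampler* of $v$ is a random absolutely continuous path $\gamma$ with $\gamma_1\sim\mathcal N(0,I_d)$ such that, for almost every $t$, $\dot\gamma_t=v(\gamma_t,t)$ and $\gamma_t$ has a density. Its output is $\gamma_0$. For Lipschitz $v$ this is the usual ODE sampler. For a given sampler, set

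$$\|f\|_v^2=\mathbb E\int_0^1w(t)|f(\gamma_t,t)|^2dt,\qquad \mathcal P(v)=\mathbb E R(\gamma_0)-\beta\|v-v_{\rm ref}\|_v^2 .$$

The goal is to maximize $\mathcal P$.

A preference label $Y\in\{\pm1\}$ equals $1$ with probability $\operatorname{sig}(R(X)-R(X'))$, where $\operatorname{sig}$ is the logistic function. Independently, the learner draws $Z$ and a level $S$. Unless stated otherwise, $S=1$ with probability $1/2$ and $S$ is uniform on $(0,1)$ otherwise. Both samples are scored from the state $X_S$:

$$M_v=\beta\big[\Delta_v(X,X_S,S)-\Delta_v(X',X_S,S)\big],\qquad \mathcal L_{\rm DPO}(v)=-\mathbb E\log\operatorname{sig}(YM_v).$$

We also use the *residual* and a shifted CFM loss,

$$\mathcal E(v)=\mathbb E\big(R(X)-R(X')-M_v\big)^2,\qquad \mathcal A(v)=\mathbb ER(X)+\beta\big[\mathcal L_{\rm CFM}(v)-\mathcal L_{\rm CFM}(v_{\rm ref})\big].$$

When rewards are observed, $\mathcal E$ is itself a training loss, analogous to REBEL [18]. None of these quantities involves solving an ODE.

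## 4 A Pointwise Decomposition of Reward into a CFM Ratio and a Value

**Setup.** Define

$$V(y,s)=\sup_{\gamma_s=y}\Big\{R(\gamma_0)-\beta\int_0^sw|\dot\gamma_t-v_{\rm ref}(\gamma_t,t)|^2dt\Big\},\qquad \mathcal P^\star=\mathbb EV(Z,1).$$

Every sampler has $\mathcal P\le\mathcal P^\star$. The following assumptions hold throughout.

**Assumption 4.1 (Reference and reward).** The weight $w$ is continuous and positive on $[0,1]$. The maps $v_{\rm ref}$ and $\nabla v_{\rm ref}$ are continuous. The gradients $\nabla v_{\rm ref}$ and $\nabla R$ are bounded and Lipschitz in space, uniformly in time.

**Assumption 4.2 (Data).** The law $\mu$ has a positive density and a finite fourth moment.

The reference need not be a CFM optimum for any distribution, and it need not generate $\mu$.

**Theorem 4.3 (Reward is a CFM ratio plus a value).** *The function $V$ is locally Lipschitz. Let $v^\star=v_{\rm ref}-\nabla V/(2\beta w)$ where $V$ is differentiable, and $v^\star=v_{\rm ref}$ elsewhere. Then $v^\star$ is a field with a sampler $\gamma^\star$, and the law of $\gamma^\star$ is the unique path law attaining $\mathcal P^\star$. For every $s\in(0,1]$ and almost every $(x,y)$,*

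$$R(x)=\beta\,\Delta_{v^\star}(x,y,s)+V(y,s).\tag{1}$$

*For every field $v$ with a sampler,*

$$\mathcal P^\star-\mathcal P(v)=\beta\|v-v^\star\|_v^2.\tag{2}$$

See Appendix A.1 for the proof. In particular, $\mathcal E(v^\star)=0$ and $\mathcal A(v^\star)=\mathcal P^\star$.

## 5 Off-Policy Setting: Fitting a Fixed Set of Preferences

**During optimization: the residual bounds the optimality gap.** We first quantify how well the data cover a flow. Let $\bar v$ be a field whose sampler has densities $\rho_s$ for all $s\in[0,1]$. Put

$$q=\rho_s/\mu_s,\qquad \phi=\rho_s(\bar v-m),\qquad \xi(x)=\operatorname{Cov}(X)^{-1}(x-\mathbb EX).$$

Suppose $q$ and $\phi$ are $C^1$ on $\mathbb R^d\times[0,1]$. Define the random variables

$$\dot q_s=\frac{d}{ds}\,q(X_s,s),\qquad k_*=\xi(X')\cdot(\bar v-m)(Z,1),$$

$$k_s=\frac{\xi(X')\cdot\big[(d+1)\phi+s\,\partial_s\phi+((y-X')\cdot\nabla)\phi\big]}{\mu_s(y)}\bigg|_{y=X_s}.$$

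We call $\bar v$ *covered* if

$$C(\bar v)^2:=2\,\mathbb Ek_*^2+2\int_0^1\mathbb E\big[\dot q_s^2+k_s^2\big]ds<\infty .$$

This constant is a first-order analogue of a $\chi^2$ coverage coefficient, and it vanishes at $\bar v=m$. It involves only the time marginals and velocity of $\bar v$, so the two path laws may be mutually singular.

**Theorem 5.1 (Straight segments certify the ODE sampler).** *For every field $v$ and every covered field $\bar v$,*

$$\Big|\,\mathcal P(\bar v)+\beta\|v-\bar v\|_{\bar v}^2-\mathcal A(v)\Big|\le C(\bar v)\sqrt{\mathcal E(v)}.\tag{3}$$

*If $v$ is also covered, then*

$$|\mathcal P(v)-\mathcal A(v)|\le C(v)\sqrt{\mathcal E(v)},\qquad \mathcal P(\bar v)-\mathcal P(v)\le\big(C(\bar v)+C(v)\big)\sqrt{\mathcal E(v)}.\tag{4}$$

See Appendix A.2. Inequality (3) needs no regularity of $v$ and no realizability. By (4), once the residual is small, the ordinary CFM loss on the data reports the regularized reward of the sampler, and no covered flow does much better.

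The next result bounds the constant and shows that covered flows are plentiful.

**Proposition 5.2 (Size of the coverage constant).**

*(a) Suppose $\bar v-m$, $\log\rho_s$ and $\log\mu_s$ are $C^1$ in $(y,s)$, and $\|q(X_s,s)\|_{L^4}\le\kappa$ for all $s$. Let $D\ge d$ bound the $L^{16}$ norms of $X$ and $\xi(X)$. Let it also bound, at $(X_s,s)$ for all $s$, the $L^{16}$ norms of $\bar v-m$ and of the first derivatives of those three functions. Then $C(\bar v)\le c\kappa D^4$ for a universal constant $c$.*

*(b) Let $\mu$ be a compactly supported law convolved with $\mathcal N(0,\tau^2I_d)$, where $\tau>0$. Suppose $v_{\rm ref}-m$ is smooth and bounded with all derivatives bounded. Then every $\bar v$ for which $\bar v-v_{\rm ref}$ has the same properties is covered. The supremum of $\mathcal P$ over these fields is $\mathcal P^\star$, for every $\beta>0$.*

See Appendix A.3. Apart from the usual density ratio $\kappa$, the dependence on dimension and moments is polynomial.

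**After optimization: exactness requires every noise level.** The next theorem needs no coverage assumption.

**Theorem 5.3 (Exactness criterion).** *Let $S$ have any law on $(0,1]$. The minimizers of $\mathcal L_{\rm DPO}$ are the fields with $\mathcal E(v)=0$, and $v^\star$ is one of them.*

*(a) If the support of $S$ is $[0,1]$, every sampler of every minimizer has the law of $\gamma^\star$.*

*(b) Otherwise, take $d=1$, $\mu=\mathcal N(0,1)$, $v_{\rm ref}=m$ and $R(x)=x$. There are Lipschitz minimizers with arbitrarily negative $\mathcal P$. If $w\equiv1$, every law $\mathcal N(\theta,1)$ is the output of a minimizer. The same conclusions hold for DPO with the noise-averaged ratio.*

See Appendix A.4. Sharing only the initial noise is the case $S\equiv1$, so it does not suffice.

The example in (b) clarifies two further points, both verified in Appendix A.4. First, the likelihood residual of [1] need not vanish at the optimum: for $w\equiv1$, the CFM ratio of $v^\star$ has slope $1/\beta$ in $x$, while its true log-ratio has slope $\pi/(4\beta)$. Second, no version of (4) can depend on density ratios alone.

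**Finite samples: coverage of the optimum suffices.** Given $n\ge3$ independent preferences and a finite class $\mathcal V$ of fields, let

$$\hat v\in\arg\min_{v\in\mathcal V}\ \frac1n\sum_{i=1}^n\Big[-\log\operatorname{sig}(Y_iM_{v,i})+\lambda\beta\,\mathcal J(v;X_i,Z_i,1)\Big].$$

Assume $\sup R-\inf R\le B$. Let $\Lambda$ satisfy $\mathbb Ee^{G^2/\Lambda^2}\le2$, where

$$G=1+B+\beta\max_{v\in\mathcal V}\big(|\Delta_v(X,X_S,S)|+|\Delta_v(X',X_S,S)|+|\Delta_v(X,Z,1)|\big).$$

Each ratio grows at most linearly in its endpoints, so such a $\Lambda$ exists whenever $\mu$ is sub-Gaussian. For $\delta\in(0,1)$, put

$$\iota=\log(4|\mathcal V|/\delta),\qquad K=8e^{B+1}\Lambda\sqrt{\log n},\qquad \epsilon_n=K\sqrt{\iota/n}.$$

**Theorem 5.4 (Offline preference learning).** *Suppose $v^\star\in\mathcal V$. Each statement below holds with probability at least $1-\delta$, simultaneously for all covered $\bar v$.*

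*(a) If $\lambda=0$, then $\mathcal P(\bar v)-\mathcal P(\hat v)\le2(C(\bar v)+C(\hat v))\epsilon_n$ whenever $\hat v$ is covered.*

*(b) Fix $C_0\ge1$ and take $\lambda=\epsilon_n/(C_0K^2)$. If $C(\bar v)\le C_0$, then for a universal constant $c$,*

$$\beta\|\hat v-\bar v\|_{\bar v}^2\le\mathcal P^\star-\mathcal P(\bar v)+c\,C_0\epsilon_n .$$

*In particular, suppose $C(v^\star)\le C_0$ and all members of $\mathcal V$ are $L$-Lipschitz in space. Then $\mathcal P^\star-\mathcal P(\hat v)\le c'C_0\epsilon_n$, where $c'$ depends only on $L$ and $\max w/\min w$.*

See Appendix A.5. The losses above are not convex in $v$, but one extra output removes this difficulty in function space.

**Corollary 5.5 (Convex formulation).** *Expand the square in $\mathcal J(v;\cdot)$ and replace $|v|^2$ by a Borel function $\omega(y,t)$ such that $\omega-|v|^2$ is bounded and nonnegative. For $\lambda>0$, the objective $\mathcal E+\lambda\mathcal A$ is then convex in $(v,\omega)$. Any pair within $\eta$ of its infimum satisfies, for every covered $\bar v$,*

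$$\beta\|v-\bar v\|_{\bar v}^2\le\mathcal P^\star-\mathcal P(\bar v)+\lambda C(\bar v)^2/4+\eta/\lambda .$$

See Appendix A.6.

## 6 On-Policy Setting: An Improvement Bound

Take $v_{\rm ref}=v_{\rm old}$, and let $\mu$ be the output law of $v_{\rm old}$. Write $\mathbb E_vR$ for the mean output reward of $v$.

**Proposition 6.1 (Reward change in one update).** *If $v_{\rm old}$ and $v$ are covered and $h=v-v_{\rm old}$, then*

$$\Big|\,\mathbb E_vR-\mathbb E_{v_{\rm old}}R-\beta\big(\|h\|_{v_{\rm old}}^2+\|h\|_v^2\big)\Big|\le\big(C(v_{\rm old})+C(v)\big)\sqrt{\mathcal E(v)}.$$

*For $v=v^\star$, the left side is zero without any coverage assumption.*

See Appendix A.6. An exact update therefore never lowers reward, however far the old model is from a CFM optimum. For an inexact update, the controlling quantity is $\mathcal E(v)$, which can be estimated from rewards and CFM losses. The likelihood error of the ratio does not enter.

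## 7 Conclusion

CFM ratios fail as likelihood ratios, yet they give an exact counterpart of DPO for deterministic flows. Scoring both samples from a shared state at all noise levels identifies the optimal sampler. The fitting residual bounds the remaining gap, and offline preferences suffice at rate $\tilde O(n^{-1/2})$.

The optimum here is that of the velocity-regularized problem, which generally differs from the KL-regularized exponential tilt. Our analysis uses bounded positive weights, exact time integrals and exact ODE sampling. The statistical bound assumes realizability, and we report no experiments. Quadrature error and data supported on lower-dimensional sets remain to be treated.

## References

[1] Y. Han, H. Sun, T. Lin. When can conditional flow matching replace pointwise negative log-likelihood? arXiv:2608.28010, 2026.

[2] Y. Lipman et al. Flow matching for generative modeling. arXiv:2210.02747, 2022.

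[3] R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.

[4] B. Wallace et al. Diffusion model alignment using direct preference optimization. CVPR, 2024.

[5] J. Liu et al. Improving video generation with human feedback. arXiv:2501.13918, 2025.

[6] D. McAllister et al. Flow matching policy gradients. arXiv:2507.21053, 2025.

[7] S. Fu et al. GenRM-Flow: Generators are process-aware reward models in flow matching. arXiv:2611.11421, 2026.

[8] Zhen Liu, T. Z. Xiao, C. Domingo-Enrich, W. Liu, D. Zhang. Value gradient guidance for flow matching alignment. NeurIPS, 2025.

[9] Z. Guo, J. Sheng, D. D. Yao, W. Tang. Improved techniques for fine-tuning flow models via adjoint matching: A deterministic control pipeline. arXiv:2605.06583, 2026.

[10] A. Mammadov et al. WTF?! Simulation-free reinforcement learning with Wasserstein-tilted flow maps. arXiv:2609.27033, 2026.

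[11] N. Kornilov, P. Mokrov, A. Gasnikov, A. Korotin. Optimal flow matching: Learning straight trajectories in just one step. NeurIPS, 2024.

[12] P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.

[13] O. Nachum et al. Bridging the gap between value and policy based reinforcement learning. NeurIPS, 2017.

[14] J. Hejna et al. Contrastive preference learning: Learning from human feedback without RL. ICLR, 2024.

[15] N. Nüsken, L. Richter. Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks: Perspectives from the theory of controlled diffusions and measures on path space. *Partial Differential Equations and Applications*, 2021.

[16] S. Venkatraman et al. Amortizing intractable inference in diffusion models for vision, language, and control. NeurIPS, 2024.

[17] Zhihan Liu et al. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. NeurIPS, 2024.

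[18] Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. NeurIPS, 2024.

[19] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

[20] R. Liao, B. Su, L. Chen, Q. Liu. Signed rectified flow: Negativity-controlled generation. arXiv:2607.18516, 2026.

## Appendix A: Proofs

For a field $v$, put

$$a=-2\beta w\,(v-v_{\rm ref}),\qquad b=\beta w\,(|v|^2-|v_{\rm ref}|^2).$$

Then $a$ is bounded, $b$ has at most linear growth, and for every vector $u$,

$$a\cdot u+b=\beta w\big(|u-v|^2-|u-v_{\rm ref}|^2\big).\tag{5}$$

Hence $W:=R(x)-\beta\Delta_v(x,y,s)$ satisfies

$$W(x,x+su,s)=R(x)+\int_0^s(a\cdot u+b)(x+tu,t)\,dt.\tag{6}$$

In particular, $|W|\le c(1+|x|+|y|)$. Write $W_s=W(X,X_s,s)$ and $W'_s=W(X',X_s,s)$. Then

$$\mathcal A(v)=\mathbb EW_1,\qquad \mathcal E(v)=\mathbb E(W_S-W_S')^2.$$

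Finally, let $U(y,s)=\mathbb EW(X',y,s)$.

### A.1 Proof of Theorem 4.3

**Step 1: optimal paths.** For a control $h\in L^2([0,s];\mathbb R^d)$, let $F_h(y,s)=R(\gamma_0)$, where $\dot\gamma_t=v_{\rm ref}(\gamma_t,t)+h_t$ and $\gamma_s=y$. Then

$$V(y,s)=\sup_h\Big\{F_h(y,s)-\beta\int_0^sw|h|^2\Big\}.$$

By Assumption 4.1 and Grönwall's inequality, $\nabla_yF_h$ is bounded and $N$-Lipschitz in $y$, with constants independent of $h$ and $s$. Also $|F_h-F_0|\le c\|h\|_{L^1}$. Thus $V$ is finite and uniformly Lipschitz in $y$, and $V+N|y|^2/2$ is convex in $y$.

The supremum is attained. Maximizing sequences are bounded in $L^2$, weak convergence of controls gives uniform convergence of paths, and the cost is weakly lower semicontinuous. At a maximizer, the first variation gives

$$h_t=-\frac{p_t}{2\beta w(t)},\qquad p_t:=\nabla F_h(\gamma_t,t),\qquad \dot p_t=-(\nabla v_{\rm ref})^\top p_t.\tag{7}$$

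Optimal controls are therefore continuous and uniformly bounded.

The restriction of an optimal path to $[0,t]$ is optimal. It follows that $|V(y,s)-V(y,t)|\le c(1+|y|)|s-t|$, so $V$ is locally Lipschitz. Using the same control from another point $y'$ gives

$$V(y',t)\ge V(\gamma_t,t)+p_t\cdot(y'-\gamma_t)-\tfrac N2|y'-\gamma_t|^2.\tag{8}$$

**Step 2: the Hamilton–Jacobi equation.** At an interior point where $V$ is differentiable, consider

$$f(u)=\partial_tV+u\cdot\nabla V+\beta w|u-v_{\rm ref}|^2.$$

Dynamic programming along a short segment of slope $u$ gives $f(u)\ge0$. Equality holds when $u$ is the velocity at that point of an optimal path starting there. The quadratic $f$ is minimized at $v^\star$, so that velocity equals $v^\star$ and

$$\partial_tV+u\cdot\nabla V=\beta w\big(|u-v^\star|^2-|u-v_{\rm ref}|^2\big)\quad\text{for all }u.\tag{9}$$

**Step 3: the optimal sampler.** For almost every $z$, the function $V(\cdot,1)$ is differentiable at $z$. Then (8) forces $p_1=\nabla V(z,1)$. The system for $(\gamma,p)$ is locally Lipschitz, so the optimal path $\gamma^\star(z)$ is unique and measurable in $z$. This proves existence and uniqueness of the optimal path law.

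For two optimal paths, adding the two instances of (8) gives

$$(p_t-p'_t)\cdot(\gamma_t-\gamma_t')\ge-N|\gamma_t-\gamma_t'|^2.$$

By (7), $\frac d{dt}|\gamma_t-\gamma_t'|^2\le c|\gamma_t-\gamma_t'|^2$. Hence $z$ is a Lipschitz function of $\gamma_t^\star(z)$. Lipschitz maps preserve null sets, so $\gamma_t^\star(Z)$ has a density.

By Fubini's theorem, almost surely $V$ is differentiable at $(\gamma^\star_t,t)$ for almost every $t$. Step 2 now shows that $\gamma^\star$ is a sampler of $v^\star$.

**Step 4: the identities.** Almost every segment, and almost every path of any sampler, spends zero time in the null set where $V$ is not differentiable. Integrating (9) along a segment and using $V(\cdot,0)=R$ gives (1). Integrating it along a sampler and taking expectations gives (2). ∎

### A.2 Proof of Theorem 5.1

**Lemma A.1 (A covered flow is a signed mixture of segments).** *Let $a$ be bounded and $b$ have at most linear growth, both Borel, and define $W$ by (6). If $\bar v$ is covered with sampler $\gamma$, then*

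$$\mathbb E\Big[R(\gamma_0)+\int_0^1(a\cdot\bar v+b)(\gamma_s,s)\,ds\Big]=\mathbb EW_1-\mathbb E[k_*W_1']+\int_0^1\mathbb E\big[k_sW_s'-\dot q_sW_s\big]ds.\tag{10}$$

*Moreover, $\mathbb E[k_*\mid Z]=0$ and $\mathbb E[k_s\mid X_s]=\mathbb E[\dot q_s\mid X_s]$ for almost every $s$.*

*Proof.* We first check integrability. Since $q(\cdot,1)=1$, we have $q(X_s,s)=1-\int_s^1\dot q_t\,dt$, which is bounded in $L^2$. With the fourth moment of $\mu$, this bounds

$$\int(1+|y|)|\phi|\,dy=\mathbb E\big[q\,(1+|X_s|)\,|\bar v-m|\big]$$

uniformly in $s$. These bounds, the linear growth of $W$ and $C(\bar v)<\infty$ justify each use of Fubini's theorem below.

*Segments to the first sample.* The map $s\mapsto q(X_s,s)W_s$ is absolutely continuous. By (6), its derivative is $\dot q_sW_s+q\,(a\cdot(Z-X)+b)$. Integrating and conditioning on $X_s$ gives

$$\mathbb EW_1-\mathbb ER(\gamma_0)=\int_0^1\mathbb E[\dot q_sW_s]\,ds+\int_0^1\!\!\int\rho_s\,(a\cdot m+b)\,dy\,ds.\tag{11}$$

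This has the desired density $\rho_s$ but the velocity $m$. The second sample corrects the velocity.

*Segments to the second sample.* Fix $x'$ and $u$, and put $y=x'+su$. Let

$$\psi=(d+1)\phi+s\,\partial_s\phi+((y-x')\cdot\nabla)\phi .$$

By (6), for almost every $s$,

$$\frac d{ds}\Big[s^{d+1}\phi(y,s)\,W(x',y,s)\Big]=s^d\Big[\psi\,W+\phi\,\big(a\cdot(y-x')+sb\big)\Big].$$

The bracket on the left vanishes as $s\downarrow0$. Take the inner product with $\xi(x')$ and integrate over $s\in(0,1)$, $u\in\mathbb R^d$ and $x'\sim\mu$. Substitute $dy=s^d\,du$. Since $\mathbb E\,\xi(X')=0$ and $\mathbb E[\xi(X')X'^\top]=I_d$, we obtain

$$\mathbb E[k_*W_1']=\int_0^1\mathbb E[k_sW_s']\,ds-\int_0^1\!\!\int a\cdot\phi\,dy\,ds.\tag{12}$$

Because $\rho_sm+\phi=\rho_s\bar v$, equations (11) and (12) give (10).

*Conditional means.* The same two moments of $\xi$ give $\mathbb E[k_*\mid Z]=0$ and

$$\mu_s(y)\,\mathbb E[k_s\mid X_s=y]=-\nabla\cdot\phi .$$

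The pairs $(\mu_s,m)$ and $(\rho_s,\bar v)$ both satisfy the continuity equation. Therefore

$$\mu_s(y)\,\mathbb E[\dot q_s\mid X_s=y]=\mu_s(\partial_sq+m\cdot\nabla q)=\partial_s\rho_s+\nabla\cdot(\rho_sm)=-\nabla\cdot\phi .\qquad∎$$

*Proof of the theorem.* By (5), the left side of (10) equals $\mathcal P(\bar v)+\beta\|v-\bar v\|_{\bar v}^2$. The first term on the right is $\mathcal A(v)$.

Write $U_s=U(X_s,s)$. By the conditional mean identities, we may replace $W_s$ and $W'_s$ by $W_s-U_s$ and $W_s'-U_s$ in the remaining terms. Since $W'_s-U_s$ has mean zero given $(X,Z)$,

$$\mathcal E_s:=\mathbb E(W_s-W_s')^2=\mathbb E(W_s-U_s)^2+\mathbb E(W_s'-U_s)^2 .$$

By Cauchy–Schwarz, the remaining terms are bounded in absolute value by

$$\Big(\mathbb Ek_*^2+\int_0^1\mathbb E[\dot q_s^2+k_s^2]\,ds\Big)^{1/2}\Big(\mathcal E_1+\int_0^1\mathcal E_s\,ds\Big)^{1/2}=C(\bar v)\sqrt{\mathcal E(v)}.$$

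This proves (3). Taking $\bar v=v$ gives the first bound in (4). Combining it with (3) gives the second. ∎

### A.3 Proof of Proposition 5.2

**(a)** Put $e=\bar v-m$ and $T=s\,\partial_s+(y-X')\cdot\nabla$. Then

$$\dot q_s=q\,\big(\partial_s+(Z-X)\cdot\nabla\big)(\log\rho_s-\log\mu_s),$$

$$k_s=q\;\xi(X')\cdot\big[(d+1)e+Te+e\,T\log\rho_s\big].$$

Each term is $q$ times at most four factors of $L^{16}$ norm $O(D)$. Hölder's inequality bounds its $L^2$ norm by $O(\kappa D^4)$. Also $\|k_*\|_{L^2}\le D^2$ and $\kappa\ge1$.

**(b)** Put $\sigma_s^2=(1-s)^2\tau^2+s^2$. Differentiating the Gaussian convolution gives

$$m=(\dot\sigma_s/\sigma_s)\,y+f,\qquad \log\mu_s(y)=-|y|^2/(2\sigma_s^2)+O(1+|y|).$$

Here $f$ and its spatial derivatives are bounded. The derivative $\partial_sf$ and the first derivatives of $\log\mu_s$ grow at most polynomially.

The field $\bar v$ has the same form as $m$. Its trajectories therefore satisfy

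$$|\gamma_s/\sigma_s-\gamma_1|\le c,\qquad \rho_s(\gamma_s)=\rho_1(\gamma_1)\exp\int_s^1(\nabla\cdot\bar v)(\gamma_t,t)\,dt.\tag{13}$$

Hence $q\le e^{c(1+|y|)}$. The flow and its inverse have bounded Jacobians, so (13) shows that $\nabla\log\rho_s$ grows at most linearly. The continuity equation then gives polynomial growth of $\partial_s\log\rho_s$. By the formulas in (a) and the Gaussian tails of $\mu$, we get $C(\bar v)<\infty$.

For the last claim, extend $v^\star-v_{\rm ref}$ by zero outside $[0,1]$ and mollify it in $(y,t)$. This gives fields $v_\eta$ of the stated kind that converge to $v^\star$ almost everywhere, with $v_\eta-v_{\rm ref}$ uniformly bounded. Convexity of $V+N|y|^2/2$ bounds $\nabla\cdot v_\eta$ from above, uniformly in $\eta$. By (13), the marginal densities of all $v_\eta$ share an integrable upper bound. Now (2) and dominated convergence give $\mathcal P(v_\eta)\to\mathcal P^\star$. ∎

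### A.4 Proof of Theorem 5.3

Given the pair and the noise, the expected logistic loss is uniquely minimized at $M_v=R(X)-R(X')$. By (1), $v^\star$ attains this almost surely. Thus the minimizers are exactly the fields with $\mathcal E(v)=0$.

**(a)** Let $\mathcal E(v)=0$. For each $s\in(0,1]$, the triple $(X,X',X_s)$ has a positive density. Hence, for a dense set of $s$,

$$W(x,y,s)=U(y,s)\quad\text{for almost every }(x,y).\tag{14}$$

By (6), $W(x,x+su,s)$ is Lipschitz in $s$, locally uniformly in $(x,u)$. Linear changes of variables act continuously on $L^1_{\rm loc}$. Therefore $s\mapsto W(\cdot,\cdot,s)$ is continuous from $(0,1]$ into $L^1_{\rm loc}$. Functions independent of $x$ form a closed subspace, so (14) holds for every $s$.

Combining (6) and (14), for almost every $u$ we have

$$(\partial_s+u\cdot\nabla)U=a\cdot u+b$$

in the sense of distributions. Choosing $d+1$ affinely independent such vectors $u$ gives $\nabla U=a$ and $\partial_sU=b$. Thus $U$ has a locally Lipschitz version on $\mathbb R^d\times[0,1]$. Letting $s\downarrow0$ in (6) gives $U(\cdot,0)=R$.

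Let $\gamma$ be a sampler of any field $\bar v$. Its marginals have densities, so the chain rule applies to $U(\gamma_t,t)$ for almost every $t$. By (5),

$$\mathbb EU(Z,1)=\mathcal P(\bar v)+\beta\|v-\bar v\|_{\bar v}^2 .$$

Apply this with $\bar v=v$ and with $\bar v=v^\star$. Any sampler of $v$ then satisfies

$$\mathcal P(v)=\mathbb EU(Z,1)\ge\mathcal P^\star.$$

Uniqueness in Theorem 4.3 finishes the proof of (a).

**(b)** Put $\sigma_t^2=(1-t)^2+t^2$, so that $v_{\rm ref}=(2t-1)y/\sigma_t^2$. A control $h$ started from $(y,s)$ produces

$$\gamma_0=y/\sigma_s-\int_0^sh_t/\sigma_t\,dt .$$

Hence $\nabla V=1/\sigma_s$ and $v^\star=v_{\rm ref}-1/(2\beta w\sigma_t)$.

Let $v=v^\star+g(t)$ with $g$ continuous. By (1) and (6), $W$ is affine in $x$ with slope

$$\frac{2\beta}{s}\int_0^sw(t)\,g(t)\,\frac{(2t-1)s+1-t}{\sigma_t^2}\,dt.\tag{15}$$

Choose an open interval $I\subset(0,1)$ with $\Pr(S\in I)=0$. Choose a nonzero $g$, compactly supported in $I$, with

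$$\int wg/\sigma_t^2=\int wg\,t/\sigma_t^2=0 .$$

Then (15) vanishes for every $s\notin I$, so $\mathcal E(v)=0$. By (2), $\mathcal P(v)=\mathcal P^\star-\beta\int wg^2$, which tends to $-\infty$ as $g$ is scaled.

The output law is that of $v^\star$, a Gaussian of variance one, shifted by $-\int g/\sigma_t$. The functions $1$, $t$ and $\sigma_t$ are linearly independent on $I$. For $w\equiv1$, the shift can therefore be prescribed freely while the two constraints are kept.

Finally, $1\notin I$. Averaging over $Z$ at $s=1$ shows that these fields also fit the preferences exactly with the noise-averaged ratio. ∎

**The two remarks after the theorem.** Take $w\equiv1$. The output of $v^\star$ is Gaussian with variance one and mean

$$\int_0^1\frac{dt}{2\beta\sigma_t^2}=\frac{\pi}{4\beta}.$$

This mean is the slope of its true log-ratio. By (1), its CFM ratio has slope $1/\beta$.

Next use the default law of $S$ and take $g(t)=\chi(t)\cos(jt)$, where $\chi\ne0$ is smooth and compactly supported in $(0,1)$. Integration by parts in (15) gives $\mathcal E(v)=O(j^{-2})$. The marginals of $v$ are uniformly bounded shifts of $\mu_s$, so every fixed moment of $q$ stays bounded. Yet the gap in (2) tends to $\frac\beta2\int\chi^2>0$. Here $C(v)=O(j)$, so (4) is sharp up to a constant along this sequence.

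### A.5 Proof of Theorem 5.4

Let $L_n$ be the empirical logistic loss and $\mathcal A_n$ the empirical version of $\mathcal A$. For a field $v$, let $H(v)^2$ be one minus the expected Bhattacharyya coefficient between the true and predicted label laws.

**Concentration.** As in [19],

$$\mathbb E\exp\big(-\tfrac n2[L_n(v)-L_n(v^\star)]\big)=(1-H(v)^2)^n\le e^{-nH(v)^2}.$$

Apply Markov's inequality to this bound, and sub-Gaussian concentration to $\mathcal A_n(v)-\mathcal A_n(v^\star)$. By a union bound, with probability at least $1-\delta$, every $v\in\mathcal V$ satisfies

$$2H(v)^2\le L_n(v)-L_n(v^\star)+2\iota/n,\tag{16}$$

$$\mathcal A(v)-\mathcal P^\star\le\mathcal A_n(v)-\mathcal A_n(v^\star)+c\,\epsilon_n.\tag{17}$$

**From labels to residuals.** Let $r=R(X)-R(X')-M_v$, so that $|r|\le G$. On $[-B-1,B+1]$ we have $\operatorname{sig}'\ge e^{-B-1}/4$. The two label laws therefore have total variation distance at least $e^{-B-1}\min(|r|,1)/4$. Squared total variation is at most twice one minus the Bhattacharyya coefficient, so

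$$\mathbb E\min(r^2,1)\le32e^{2B+2}H(v)^2 .$$

Put $G_0^2=2\Lambda^2\log n\ge1$. Then

$$r^2\le G_0^2\min(r^2,1)+G^2\mathbf 1\{G>G_0\}.$$

The inequality $x\le2e^{x/2}$ gives $\mathbb E[G^2\mathbf 1\{G>G_0\}]\le4\Lambda^2/n$. Consequently,

$$\sqrt{\mathcal E(v)}\le KH(v)+\epsilon_n.\tag{18}$$

**Part (a).** Since $L_n(\hat v)\le L_n(v^\star)$, (16) gives $H(\hat v)^2\le\iota/n$. Then $\sqrt{\mathcal E(\hat v)}\le2\epsilon_n$ by (18), and (4) applies.

**Part (b).** The estimator minimizes $L_n+\lambda\mathcal A_n$. Writing $H=H(\hat v)$, inequalities (16) and (17) give

$$\mathcal A(\hat v)-\mathcal P^\star\le\frac{2\iota}{n\lambda}-\frac{2H^2}{\lambda}+c\,\epsilon_n .$$

By (3) and (18),

$$\beta\|\hat v-\bar v\|_{\bar v}^2\le\mathcal P^\star-\mathcal P(\bar v)+\frac{2\iota}{n\lambda}+\Big(C_0KH-\frac{2H^2}{\lambda}\Big)+(c+C_0)\epsilon_n .$$

With the chosen $\lambda$, we have $2\iota/(n\lambda)=2C_0\epsilon_n$. The bracket is at most $\lambda C_0^2K^2/8=C_0\epsilon_n/8$. This proves the first claim.

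For the second claim, take $\bar v=v^\star$ and run both samplers from the same noise. Grönwall's inequality gives

$$\mathbb E\sup_t|\hat\gamma_t-\gamma_t^\star|^2\le\frac{e^{2L}}{\min w}\,\|\hat v-v^\star\|_{v^\star}^2 .$$

The difference $\hat v-v^\star$ is $2L$-Lipschitz, so

$$\|\hat v-v^\star\|_{\hat v}\le\Big(1+2Le^L\sqrt{\max w/\min w}\Big)\|\hat v-v^\star\|_{v^\star}.$$

Identity (2) completes the proof. ∎

### A.6 Proofs of Corollary 5.5 and Proposition 6.1

**Corollary 5.5.** The admissible pairs $(v,\omega)$ form a convex set, and $W$ is affine in the pair. Hence $\mathcal E$ is convex and $\mathcal A$ is affine.

The substitution increases $b$ by $\beta w(\omega-|v|^2)\ge0$. Lemma A.1 and the Cauchy–Schwarz step of Appendix A.2 therefore still give

$$\mathcal P(\bar v)+\beta\|v-\bar v\|_{\bar v}^2\le\mathcal A+C(\bar v)\sqrt{\mathcal E}.$$

The pair $(v^\star,|v^\star|^2)$ has objective value $\lambda\mathcal P^\star$, so $\mathcal A\le\mathcal P^\star+(\eta-\mathcal E)/\lambda$. The claim follows from

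$$C(\bar v)\sqrt{\mathcal E}-\mathcal E/\lambda\le\lambda C(\bar v)^2/4.\qquad∎$$

**Proposition 6.1.** Apply (3) with $\bar v=v_{\rm old}$ and with $\bar v=v$:

$$\big|\mathbb E_{v_{\rm old}}R+\beta\|h\|_{v_{\rm old}}^2-\mathcal A(v)\big|\le C(v_{\rm old})\sqrt{\mathcal E(v)},$$

$$\big|\mathbb E_vR-\beta\|h\|_v^2-\mathcal A(v)\big|\le C(v)\sqrt{\mathcal E(v)}.$$

The triangle inequality gives the bound. The statement for $v^\star$ is (2) applied to $v_{\rm old}$. ∎
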